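# Online Nonstochastic Control against Safety-Filtered Controllers: A Sharp Learnability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained online nonstochastic control measures regret against linear controllers that happen to satisfy the constraints. Controllers in use are made to satisfy them, by clipping or by a safety filter. This paper determines when a learner can compete with such controllers. For every compact, finitely parameterized, piecewise smooth class of safe feedback laws, we identify a critical disturbance level $W^*$ through the forced periodic orbits of the closed loop. Below $W^*$, an algorithm achieves $O(\sqrt{T\log T})$ regret and $\tilde O(\sqrt T)$ hard violation of adversarial constraints, and never violates the static constraint. Above $W^*$, every algorithm can be forced to have linear regret, and also to have linear violation. For clipped linear controllers, $W^*$ is infinite exactly when a joint spectral radius is at most one. Consequently, tuning one gain of a stable second-order plant can be impossible, and it is undecidable whether sublinear regret is achievable.

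## 1 Introduction

Online nonstochastic control asks a learner to match the best controller in hindsight when costs and disturbances are adversarial [2]. Liu, Yang and Ying [18] added two kinds of constraints to this model. Adversarial constraints are revealed after each action and are measured cumulatively. Static constraints, such as the thrust limit of a quadrotor, should hold at every step.

Their benchmark is the set $\Omega$ of linear controllers that never violate a constraint on the realized disturbances. Other work uses linear controllers that are safe for all disturbances [12, 15]. Both benchmarks become weak when the static constraint matters most. One gust that saturates the actuator disqualifies a controller for the whole horizon, and can leave the benchmark empty. An engineer would keep that controller and clip its output, or pass it through a safety filter [25].

Filtered controllers are nonlinear, so the disturbance-action parameterization does not represent them. Available guarantees for nonlinear classes assume that the class is finite or has a small cover [27], or that the closed loop contracts [16]. They do not say whether clipped linear controllers can be learned, or what happens when contraction fails.

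This paper answers both questions for the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|\le W,$$
and a class of feedback laws $u=\pi(x,\theta)$. Let $W^*$ be the smallest disturbance level that can drive some member of the class onto a periodic orbit along which the sensitivity to $\theta$ grows exponentially. The results are as follows (see Table 1).

- **Below the threshold.** If $W<W^*$, an always-safe algorithm has $O(\sqrt{T\log T})$ regret and $\tilde O(\sqrt T)$ hard violation. No contraction is assumed. The regret bound, including its logarithm, cannot be improved in general.
- **Above the threshold.** If $W>W^*$, every algorithm has $\Omega(T)$ regret, even for strongly convex costs. It also has $\Omega(T)$ soft violation, even with zero costs and Slater's condition. Thus intermediate minimax rates such as $T^{2/3}$ do not occur, except possibly at the single level $W=W^*$.
- **Clipped linear controllers.** Here $W^*=\infty$ if and only if, for every gain $K$ in the class, the matrices $A-B\Lambda K$ with $\Lambda$ diagonal and binary have joint spectral radius at most one.
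- **Undecidability.** No algorithm decides which side of the threshold a given clipped class is on.

| Source | Benchmark | Regret | Hard adversarial vio. | Static vio. |
|---|---|---|---|---|
| [12, 15] | robustly safe linear | $\tilde O(\sqrt T)$ | not studied | none |
| COCA-Hard [18] | linear, feasible in hindsight | $\tilde O(T^{2/3})$ | $\tilde O(T^{2/3})$ | $\tilde O(T^{-1/3})$* |
| [27] | $N$ nonlinear policies | $O(\sqrt{T\log N})$ | not studied | not studied |
| Theorem 1 | parametric nonlinear, $W<W^*$ | $O(\sqrt{T\log T})$ | $\tilde O(\sqrt T)$ | none |
| Theorem 2 | parametric nonlinear, $W>W^*$ | $\Omega(T)$ | $\Omega(T)$ | unrestricted |

**Table 1.** Results and related work. *As stated in [18]; see Remark 1.

### 1.1 Related work

**Online Control with Constraints:** Li, Das and Li [15] obtain exact safety through buffer zones, and Jiang, Hutchinson and Alizadeh [12] extend this to convex constraints. Adversarial constraints with memory are studied in [1, 18]. Schiffer and Janson [22] compete with truncated linear controllers for scalar stochastic systems. Oh et al. [20] show that least-restrictive filters preserve optimality in stationary discounted Markov decision processes. Theorem 2 shows that, in the nonstochastic model, a filter can make a learnable class unlearnable.

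**Online Control with Nonlinear Policies:** The closest work is Xu [27], which reduces control against a general class to online learning with switching costs. Bhatia and Sridharan [6] bound regret by sequential complexities. These results leave the complexity of a given feedback class to be determined, which is the task here. Our algorithm combines Xu's trajectory tracking, the buffer of [15], the exponential penalty of Sinha and Vaze [23], and the pessimistic shift used in [18]. The new part is the dichotomy that says when its regret is small and when no algorithm can succeed.

**Joint Spectral Radius and Chaos:** The joint spectral radius governs absolute stability under time-varying sector gains [19]. We use the Berger–Wang theorem [5] and Kozyakin's lifting of constrained matrix products [14]. Closing orbits by slightly enlarging the input range is an idea from Colonius and Kliemann [10]. The lower bound joins a cone argument from hyperbolic dynamics [13] to the binary trees of [17, 21]. Chaos is known to make policy optimization landscapes rough [26], and stability of saturated systems is known to be undecidable [7]. To our knowledge, no regret threshold of the present kind was known.

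## 2 Online Nonstochastic Control with Constraints

The pair $(A,B)$ is known and stabilizable, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The initial state is $x_1=w_0$, and $\|w_t\|\le W$ for $t\ge0$. Norms are Euclidean or spectral. Write $z_t=(x_t,u_t)$.

At time $t$ the learner observes $x_t$ and chooses $u_t$. It then receives a cost $c_t$ and a constraint $d_t$, both convex and $1$-Lipschitz in $z$. The static constraint $l$ is convex and known, and $\mathcal S=\{z:l(z)\le0\}$.

**Offline Control Problem:** A class is a map $\pi:\mathbb R^n\times\mathbb R^\nu\to\mathbb R^m$ together with a parameter set $\Theta$. Let $z_t^\theta=(x^\theta_t,u^\theta_t)$ be the trajectory of $u=\pi(x,\theta)$ under the realized disturbances. Thus
$$x^\theta_{t+1}=f(x^\theta_t,\theta)+w_t,\qquad f(x,\theta):=Ax+B\pi(x,\theta).$$
The offline problem, assumed feasible, is
$$\min_{\theta\in\Theta}\ \sum_{t=1}^Tc_t(z_t^\theta)\quad\text{s.t.}\quad d_t(z_t^\theta)\le0,\ \forall t\in[T].$$

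**Regret:** If $\theta^*$ solves this problem, then $\mathcal R(T)=\sum_{t}c_t(z_t)-\sum_tc_t(z_t^{\theta^*})$.

**Constraint Violation:** As in [18],
$$\mathcal V_d^{soft}(T)=\sum_{t=1}^Td_t(z_t),\qquad\mathcal V_d^{hard}(T)=\sum_{t=1}^Td_t^+(z_t),\qquad\mathcal V_l(t)=l(z_t).$$

The main example is a filtered linear class $\pi(x,K)=\Phi(x,-Kx)$, where $\Phi$ replaces a proposed input by a safe one. For $l=\|u\|_\infty-1$, the filter is $\mathrm{sat}$, which clips each coordinate to $[-1,1]$. Clipping does not alter a feasible controller, so this benchmark contains every member of $\Omega$ whose gain is in $\Theta$.

**Remark 1.** For state constraints, $\Omega$ contains controllers that are safe only by luck. Take $x_{t+1}=u_t+w_t$, $W=1$ and the constraint $|x|\le3/2$. Safety forces $u_t\le1/2$. When $w_t\equiv1/2$, the controller $u=2x/3$ is feasible, and under the cost $-x$ it gains $1/2-o(1)$ per round over any safe learner. The same holds if $o(1)$ violation is allowed. The anytime bounds stated in [18] therefore need a further hypothesis for state constraints. We do not use them.

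### 2.1 Preliminary on Filtered Controllers

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. The map $\pi$ is locally Lipschitz, and the largest open set on which it is $C^1$ has a complement of measure zero. Points of this open set are called *regular*.

Every locally Lipschitz semialgebraic map qualifies. Examples are clipping, ReLU networks, and quadratic-program filters with polyhedral constraints. The last are piecewise affine [4] and can be extended beyond their domains by projection.

**Assumption 2.** There are $\delta>0$, $D\ge1$ and a known causal backup controller, with trajectory $b_t$, such that for all disturbances of level $W$, all $t$ and all $\theta\in\Theta$:

- $z_t^\theta\in\mathcal S$, and $\mathcal S$ contains the closed ball of radius $\delta$ around $b_t$;
- $\|z_t^\theta\|\le D/2$ and $\|b_t\|\le D/2$.

A strictly safe controller is also assumed in [12, 15]. For clipping with a stable $A$, Assumption 2 holds at every $W$, with backup $u\equiv0$.

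**Definition 1 (Unstable Lasso).** A *$W$-path* for $\theta$ is a sequence $\bar x_1,\bar x_2,\dots$ such that every $(\bar x_t,\theta)$ is regular, $\|\bar x_1\|<W$, and $\|\bar x_{t+1}-f(\bar x_t,\theta)\|<W$. Its *sensitivity* in direction $v\in\mathbb R^\nu$ is
$$s_1=0,\qquad s_{t+1}=\partial_xf(\bar x_t,\theta)\,s_t+\partial_\theta f(\bar x_t,\theta)\,v.\tag{1}$$
An eventually periodic $W$-path is a *$W$-lasso*. It is *unstable* if $\limsup_t\|s_t\|^{1/t}>1$ for some $v$.

**Definition 2 (Critical Level).** With $\inf\emptyset=\infty$,
$$W^*=\inf\{W:\text{some }\theta\in\operatorname{int}\Theta\text{ has an unstable }W\text{-lasso}\}.$$

A lasso consists of finitely many points, and its instability is an eigenvalue computation.

**Definition 3 (Joint Spectral Radius).** For a bounded set $\mathcal M$ of square matrices, let $\mathcal M^t$ be the set of products of $t$ members. Then $\hat\rho(\mathcal M)=\lim_t\sup_{P\in\mathcal M^t}\|P\|^{1/t}$.

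## 3 Control Algorithm and the Learnability Threshold

Fix $K_0$ with $A-BK_0$ stable, and put $\kappa=(1+\|K_0\|)\sum_{j\ge0}\|(A-BK_0)^j\|$. The algorithm simulates $N\ge3$ members of the class and tracks a slowly changing average of their trajectories. A small weight on the backup absorbs the tracking error. A virtual queue $Q_t$ records adversarial violation.

> **Aggregated Safe Control (ASC)**
>
> **Initialize:** parameters $\theta_1,\dots,\theta_N$, a shift $\epsilon\ge0$, $Q_1=0$, $L_0=0\in\mathbb R^N$, and
> $$\eta=\sqrt{\log N/T},\qquad\Gamma=4D\sqrt{T\log N},\qquad\lambda=\kappa D\eta/\delta.$$
> For $t=1,\dots,T$:
>
> 1. **Observe** $x_t$, recover $w_{t-1}$, and compute $b_t$ and $z_t^i:=z_t^{\theta_i}$.
> 2. **Average:** set $\omega_t=e^{Q_t/(4\Gamma)}$, $\eta_t=\eta/(2D\omega_t)$, $p_t(i)\propto e^{-\eta_tL_{t-1}(i)}$ and $\hat z_t=\sum_ip_t(i)z^i_t$.
> 3. **Apply** $u_t=u_t^r-K_0(x_t-x^r_t)$, where $(x_t^r,u_t^r)=(1-\lambda)\hat z_t+\lambda b_t$.
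> 4. **Receive** $c_t,d_t$. Let $g_t=(d_t+\epsilon)^+$, and take a subgradient $\gamma_t$ of $c_t+\omega_tg_t$ at $\hat z_t$.
> 5. **Update** $L_t(i)=L_{t-1}(i)+\langle\gamma_t,z_t^i\rangle$ and $Q_{t+1}=Q_t+\min\{g_t(\hat z_t),2D\}$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the plant, the class, $W$ and the margins, but not on $T$.

### 3.1 Below the Threshold

**Theorem 1.** Let Assumptions 1 and 2 hold and let $W<W^*$. For large $T$, ASC with $\epsilon=0$ and a net of $T^{O(1)}$ parameters achieves, against any adversary,
$$\mathcal R(T)=O(\sqrt{T\log T}),\qquad\mathcal V_d^{hard}(T)=O(\sqrt T\log^{3/2}T),\qquad\mathcal V_l(t)\le0,\ \forall t\in[T].$$
Suppose in addition that some $\theta\in\Theta$ has $d_t(z^\theta_t)\le-\xi<0$ for all $t$. Then a suitable $\epsilon$ gives the same violation bounds, $\mathcal V_d^{soft}(T)\le0$, and $\mathcal R(T)=O(\sqrt T\log^{3/2}T)$.

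**Remark 2.** Example 3 shows that the order $\sqrt{T\log T}$ is attained. The exponent in the size of the net can be large, so the theorem is not a claim of practical efficiency.

### 3.2 Above the Threshold

**Theorem 2.** Let Assumption 1 hold and let $W>W^*$. There is $c>0$ with the following property. For large $T$ and every learner, possibly randomized with integrable states and possibly unsafe, there are oblivious instances of each of these kinds:

1. The costs are affine, $d_t\equiv-1$, and $\mathbb E\,\mathcal R(T)\ge cT$.
2. The costs are zero, the $d_t$ are affine, some $\theta\in\Theta$ has $d_t(z_t^\theta)\le-c$ for all $t$, and $\mathbb E\,\mathcal V_d^{soft}(T)\ge cT$.

Statement 1 also holds with strongly convex quadratic costs in place of affine ones.

### 3.3 Clipped Linear Controllers

For a gain $K$, let $\mathcal M_K=\{A-B\Lambda K:\Lambda\text{ diagonal with entries in }\{0,1\}\}$.

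**Theorem 3.** Let $m\le n$ and $\pi(x,K)=\mathrm{sat}(-Kx)$. Let $\Theta\subset\mathbb R^{m\times n}$ be compact and convex with nonempty interior. Then
$$W^*=\infty\iff\hat\rho(\mathcal M_K)\le1\ \text{ for all }K\in\Theta.$$
If $A$ is stable and this condition holds, Theorem 1 applies at every $W$, with $\log N=O(mn^2\log T)$. If the condition fails, regret is $\Omega(T)$ at every sufficiently large $W$.

**Remark 3.** The theorem also covers state constraints of relative degree one. Let $m=1$ and $h^\top B=1$, and require $|h^\top x|\le1+\|h\|W$. The least-restrictive filter clips $u'=h^\top Ax+u$ to $[-1,1]$. With $u'$ as the input, the plant matrix is $A_0=A-Bh^\top A$, which carries the zero dynamics. The condition becomes $\hat\rho(\{A_0,A-BK\})\le1$.

**Remark 4.** The obstruction comes from placing the filter inside the feedback loop. For stable $A$, consider instead the anti-windup form [24]
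$$u_t=\mathrm{sat}(-K\tilde x_t),\qquad\tilde x_{t+1}=(A-BK)\tilde x_t+w_t,\qquad \tilde x_1=w_0.$$
It also agrees with $K$ whenever $K\in\Omega$. Over uniformly strongly stable gains [2], its trajectories are Lipschitz in $K$, uniformly in time. Lemma 3 in Appendix B then gives the bounds of Theorem 1 at every $W$.

**Theorem 4.** Let $A=0$, $W=1$, $\Theta=[1/2,1]$ and $\pi(x,\theta)=\mathrm{sat}(-\theta Kx)$. No algorithm decides, given rational $B$ and $K$, whether $o(T)$ regret is achievable. This remains true under the promise that $W^*\ne1$ and $\|f(x,\theta)\|\le\|x\|/2$ for all $x$ and all $\theta\in\Theta$.

In particular, uniform global exponential stability of a class does not make it learnable.

### 3.4 A Roadmap to Prove Theorems 1–4

**Upper bound:** ASC has regret $O(\sqrt{T\log N})$ if its $N$ trajectories approximate all others (Lemma 3). A direct Lipschitz estimate gives only $\log N=O(T)$, which is useless. Theorem 5 below improves this to $O(\log T)$.

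**Lower bound:** Theorem 6 below turns one unstable lasso into $\Omega(T)$ successive binary questions. Some member of the class answers all of them correctly, whatever the answers are.

**Clipping:** Theorems 3 and 4 follow by deciding whether unstable lassos exist.

## 4 Sensitivity of the Closed Loop

Neither result of this section uses linearity of the plant.

### 4.1 Theoretical Analysis below the Threshold

**Theorem 5.** Let Assumption 1 hold and let $W<W^*$. Suppose that the trajectories of the class at level $W$ are uniformly bounded. There are constants $C,a$ such that, for all disturbances of level $W$,
$$\|z_t^\theta-z_t^{\theta'}\|\le Ct^a\|\theta-\theta'\|,\qquad\forall t\ge1,\ \forall\theta,\theta'\in\Theta.$$

The hypothesis concerns only periodic orbits, and excludes only exponential growth. The conclusion gives polynomial growth along all trajectories. The link is the slack $W^*-W$, which lets us encode trajectories as walks in a graph with finitely many vertices, where every closed walk is a true periodic orbit. The proof is in Appendix B.

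### 4.2 Theoretical Analysis above the Threshold

**Theorem 6.** Let Assumption 1 hold, and let $(\bar x_t)$ be an unstable $W$-lasso for $\theta_0\in\operatorname{int}\Theta$. There are integers $t_0,q\ge1$ and a constant $C$ such that the following holds for all small $r>0$, with $t_j=t_0+jq$. To each $\beta\in\{-1,1\}^{\mathbb N}$ one can assign disturbances of level $W$, a parameter $\theta_\beta\in\Theta$, and affine functions $h_1,h_2,\dots$ with unit gradients, such that:

- (a) $h_j$ and $w_0,\dots,w_{t_j-1}$ depend only on $\beta_1,\dots,\beta_{j-1}$;
- (b) $\beta_jh_j(x_{t_j}^{\theta_\beta})\ge r$ for all $j\ge1$;
- (c) $\|\theta_\beta-\theta_0\|+\|x^{\theta_\beta}_t-\bar x_t\|\le Cr$ for all $t$.

The adversary maintains an interval of parameters. Each period stretches the corresponding arc of states, and a sign selects one end of the arc. The disturbance then moves that end back onto the orbit. The proof is in Appendix C.

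## 5 Examples

**Example 1 (one gain, stable plant).** Let
$$A=\begin{pmatrix}1&-1/2\\1&0\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad u=\mathrm{sat}(-\theta x^{(1)}),\quad\theta\in[1,2].$$
The plant and every unclipped closed loop have spectral radius $1/\sqrt2$. For $\theta=3/2$, alternate between the unsaturated point $(1/2,0)$ and the saturated point $(1,0)$. This needs the disturbances $(5/4,-1/2)$ and $(1/2,-1)$. One period acts on the sensitivity by
$$s\mapsto\begin{pmatrix}-1&-1/2\\-1/2&-1/2\end{pmatrix}s-\frac12\begin{pmatrix}1\\1\end{pmatrix}.$$
The matrix has the eigenvalue $-(3+\sqrt5)/4<-1$, and $(1,1)$ is not an eigenvector. So the lasso is unstable, and the minimax regret is linear at $W=3/2$.

**Example 2 (double integrator and quadrotor).** Let $A=\begin{pmatrix}1&1\\0&\alpha\end{pmatrix}$ and $B=(0,1)^\top$.

For $\alpha=1$, every stabilizing $K=(k_1,k_2)$ has $k_1\ne0$. The trace of $A^j(A-BK)$ is $2-k_2-jk_1$, so $\hat\rho(\mathcal M_K)>1$. Hence every neighborhood of every stabilizing clipped proportional-derivative controller is unlearnable for large $W$.

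The value $\alpha=3/4$ is the Euler discretization of the quadrotor in [18]. For its deadbeat gain $K=(1,7/4)$, the matrix $A^2(A-BK)$ has the eigenvalue $-21/16$. The same conclusion holds near this gain.

**Example 3 (the logarithm is necessary).** Let $x_{t+1}=u_t+w_t$, $\pi(x,\theta)=\mathrm{sat}(x+\theta)$, $\Theta=[-1/2,1/2]$ and $W=1$. Here $|s_t|\le t|v|$, so $W^*=\infty$.

Split the horizon into $J=\lfloor\frac12\log_4T\rfloor$ stages of length $\lfloor T/J\rfloor$. Stage $j=0,\dots,J-1$ starts with a parameter interval of length $4^{-j}$ and midpoint $\mu$, and uses $w_t=-\mu$. Then $u^\theta_{t+1}=\mathrm{sat}(u_t^\theta+\theta-\mu)$. After $O(\sqrt T)$ rounds, the upper quarter of the interval plays $1$ and the lower quarter plays $-1$.

For the rest of the stage, use costs $\beta_tu$ with independent uniform signs, and keep the quarter with the smaller total cost. The learner's expected cost is zero. By Khintchine's inequality, a surviving parameter gains $\Omega(\sqrt{T/J})$ per stage in expectation. The regret is therefore $\Omega(\sqrt{T\log T})$.

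## 6 Conclusions

For piecewise smooth classes of safe controllers, one disturbance level separates $O(\sqrt{T\log T})$ regret from linear regret, and unstable forced periodic orbits determine that level. For clipping, learnability at all levels is the marginal form of the absolute stability condition. We do not classify the level $W=W^*$. The proofs also use disturbances that can act in every state direction, as in [18]. Restricted disturbance channels and efficient algorithms remain to be studied.

## A Auxiliary Lemmas for Matrix Products

**Lemma 1 (Berger–Wang [5]).** For a bounded set $\mathcal M$ of real square matrices, $\hat\rho(\mathcal M)=\sup_t\sup_{P\in\mathcal M^t}\rho(P)^{1/t}$, where $\rho$ is the spectral radius.

Polynomial growth when $\hat\rho\le1$ is classical if the constant may depend on the set [3]. We need a uniform constant, a question discussed in [11], so we give a proof. The use of diagonal rescaling follows Bochi [9].

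**Lemma 2.** Let $\mathcal M$ be a set of real $k\times k$ matrices of norm at most $C$, where $C\ge1$. If $\hat\rho(\mathcal M)\le1$, then for all $t\ge1$ and $P\in\mathcal M^t$,
$$\|P\|\le21k\,(8k^2Ct)^{k-1}.$$

*Proof.* Fix $t$. In this proof, a product has at most $t$ factors. We use one perturbation fact:

$(*)$ Suppose all products from a family have norm at most $b$, where $b\ge1$. If each member is perturbed by at most $1/(bt)$, the new products have norm at most $eb$.

Indeed, expanding a perturbed product bounds it by $\sum_j\binom tjb^{j+1}(bt)^{-j}\le eb$.

The norm $|x|=\sup_{j\ge0}\sup_{P\in\mathcal M^j}(1+1/t)^{-j}\|Px\|$ is finite, and each member of $\mathcal M$ expands it by at most $1+1/t$. John's theorem gives an invertible $S$ with $\|Sx\|\le|x|\le\sqrt k\|Sx\|$. Hence $\|SPS^{-1}\|\le e\sqrt k$ for all products. By the singular value decomposition and an orthogonal change of basis, we may assume $S=\mathrm{diag}(\alpha_1,\dots,\alpha_k)$ with $\alpha_1\ge\dots\ge\alpha_k>0$.

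Put $g=8k^2Ct$. Cut the indices into consecutive blocks wherever $\alpha_i/\alpha_{i+1}>g$. Let $S'=\mathrm{diag}(\alpha'_i)$ be positive with $\alpha'_i/\alpha'_{i+1}=\min\{\alpha_i/\alpha_{i+1},g\}$. Write each $M\in\mathcal M$ as $U+E$, where $U$ is block upper triangular and $E$ is strictly block lower triangular. The entries of $SES^{-1}$ and $S'ES'^{-1}$ are at most $C/g$ in absolute value. Both matrices therefore have norm at most $1/(8kt)$.

By $(*)$, products of the matrices $SUS^{-1}$ have norm at most $e^2\sqrt k$, and so have Frobenius norm at most $e^2k$. These products are block upper triangular. Replacing $S$ by $S'$ leaves their diagonal blocks unchanged and does not increase the absolute value of any other entry. Hence products of the matrices $S'US'^{-1}$ have norm at most $e^2k$.

Applying $(*)$ again gives $\|S'PS'^{-1}\|\le e^3k\le21k$. The condition number of $S'$ is at most $g^{k-1}$, which proves the bound. ∎

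## B Proof of the Upper Bound

### B.1 Performance of ASC in Theorem 1

**Lemma 3.** Consider any family of causal controllers that satisfies Assumption 2. Suppose that each trajectory of the family stays within $1/T$ of one of the $N$ simulated trajectories for all $t\le T$, and that $\lambda\le1$. Put
$$E=\lambda(D+\delta)T,\qquad\bar V=4\Gamma\log(2+T)+E.$$
Then ASC satisfies $z_t\in\mathcal S$ for all $t$.

1. With $\epsilon=0$, we have $\mathcal R(T)\le\Gamma+E+1$ and $\mathcal V_d^{hard}(T)\le\bar V$.
2. If some member satisfies every $d_t$ with margin $\xi$, and $\epsilon=\bar V/T\le\xi$, then $\mathcal R(T)\le\Gamma+E+1+D\bar V/\xi$, $\mathcal V_d^{hard}(T)\le\bar V$ and $\mathcal V_d^{soft}(T)\le0$.

By Theorem 5, a net of $\Theta$ with mesh $1/(CT^{a+1})$ meets the approximation hypothesis. It has $\log N=O(\log T)$. Thus $\Gamma$ and $E$ are $O(\sqrt{T\log T})$, while $\lambda$ and $\bar V/T$ tend to zero. Theorem 1 follows. ∎

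### B.2 Proof of Theorem 5

**A graph of paths.** Fix $W'\in(W,W^*)$. Let $X$ be a closed ball centered at the origin that contains all $x_t^\theta$ and $f(x_t^\theta,\theta)$ at level $W$. Partition $X$ into cells $X_1,\dots,X_H$ of diameter less than $W'-W$, with $0\in X_1$.

Fix $\theta\in\operatorname{int}\Theta$. Draw an edge $i\to j$ with label $x\in X$ whenever
$$(x,\theta)\text{ is regular},\qquad\|x-y\|<W'\ \text{ for all }y\in X_i,\qquad f(x,\theta)\in X_j.$$
There may be infinitely many edges. The graph has two properties.

- The labels of a walk from vertex $1$ form a $W'$-path. To see this, take $y=0$ on the first edge, and take $y$ to be the image under $f$ of the previous label on each later edge.
- Every trajectory of level $W$ that visits only regular points is the label sequence of a walk from vertex $1$. This follows from the bound on the cell diameters.

**Lifting.** Let $\mathbf e_1,\dots,\mathbf e_H$ be the standard basis of $\mathbb R^H$. To an edge $e:i\to j$ with label $x$, assign
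$$M_e=\mathbf e_j\mathbf e_i^\top\otimes\begin{pmatrix}\partial_xf(x,\theta)&\partial_\theta f(x,\theta)\\0&I\end{pmatrix}.$$
These matrices have size $k=H(n+\nu)$. Since $f$ is locally Lipschitz, their norms are at most some $C_0\ge1$. Neither $k$ nor $C_0$ depends on $\theta$.

If $e_1,\dots,e_t$ is a walk from $1$ to $j$, then (1) gives
$$M_{e_t}\cdots M_{e_1}\big(\mathbf e_1\otimes(0,v)\big)=\mathbf e_j\otimes(s_{t+1},v).\tag{2}$$
If the edges do not form a walk from $1$, the left side is zero. Let $\mathcal H$ be the span of the vectors (2), over all $t\ge0$, all walks from $1$ and all $v$. Every $M_e$ maps $\mathcal H$ into itself.

**The restrictions to $\mathcal H$ have $\hat\rho\le1$.** Suppose not. By Lemma 1, some product $P$ has an eigenvalue of modulus greater than one on $\mathcal H$. Since $P^2\ne0$, its edges form a closed walk at some vertex $i$.

The vectors $y\in\mathcal H$ with $\limsup_j\|P^jy\|^{1/j}\le1$ form a proper subspace. So some spanning vector $y$ of the form (2) grows exponentially under $P$. Since $Py\neq0$, the walk defining $y$ ends at $i$. Follow that walk and then repeat the closed walk forever. The labels form an unstable $W'$-lasso, which contradicts $W'<W^*$.

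Lemma 2 and (2) now give
$$\|\partial_\theta x_t^\theta\|\le21k\,(8k^2C_0t)^{k-1}\tag{3}$$
whenever $\theta\in\operatorname{int}\Theta$ and the trajectory visits only regular points before time $t$.

**Nonregular points.** For almost every $\theta$, the set of $x$ with $(x,\theta)$ nonregular is null. Given $\theta$ and the earlier disturbances, $x_s^\theta$ is a translate of $w_{s-1}$. By Fubini's theorem, (3) therefore holds for almost every $(\theta,w_0,\dots,w_{t-1})$.

The map $\theta\mapsto x_t^\theta$ is locally Lipschitz and $\Theta$ is convex. So, for almost every disturbance sequence, the right side of (3) is a Lipschitz constant for this map on $\Theta$. Continuity in the disturbances extends this to every sequence. Finally, $\pi$ is Lipschitz on $X\times\Theta$, which gives the bound for $z_t^\theta$. ∎

### B.3 Proof of Lemma 3

Put $\ell_t(i)=\langle\gamma_t,z_t^i\rangle$. Since $\|\gamma_t\|\le2\omega_t$, the entries of $\ell_t$ lie in an interval of length $2D\omega_t$.

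**Movement of the weights.** We pass from $p_t$ to $p_{t+1}$ in two steps. First, add $\ell_t$ at the fixed rate $\eta_t$. This is an exponential tilt by a function of range at most $\eta$, so it moves the distribution by at most $\eta$ in $\ell_1$.

Second, lower the rate. The distribution $p\propto e^{-\alpha L_t}$ satisfies
$$\frac{dp(i)}{d\log\alpha}=p(i)\Big(\log p(i)-\sum_jp(j)\log p(j)\Big).$$
This vector has $\ell_1$ norm at most $2\log N$. Also $\log(\eta_t/\eta_{t+1})\le D/(2\Gamma)$. Hence $\|p_{t+1}-p_t\|_1\le\eta+\eta/4\le2\eta$.

**Anytime violation of $l$.** The error $e_t=x_t-x_t^r$ satisfies $e_1=0$ and
$$e_{t+1}=(A-BK_0)e_t+(1-\lambda)\sum_i\big(p_t(i)-p_{t+1}(i)\big)x^i_{t+1}.$$
The last term has norm at most $\eta D$. So $\Delta_t=(e_t,-K_0e_t)$ has norm at most $\kappa\eta D=\lambda\delta$. By convexity of $\mathcal S$,
$$z_t=(1-\lambda)\hat z_t+\lambda(b_t+\Delta_t/\lambda)\in\mathcal S.$$
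The same identity gives $\sum_t\|z_t-\hat z_t\|\le E$.

**Regret analysis.** Let $\Psi_t(\alpha)=-\alpha^{-1}\log\big(N^{-1}\sum_ie^{-\alpha L_t(i)}\big)$. This function is nonincreasing in $\alpha$. Hoeffding's lemma gives
$$\langle p_t,\ell_t\rangle\le\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)+\eta_t(2D\omega_t)^2/8.$$
The rates $\eta_t$ are nonincreasing, so summing gives, for every distribution $p^*$,
$$\sum_t\langle p_t-p^*,\ell_t\rangle\le\frac{\log N}{\eta_T}+\frac{\eta D}4\sum_t\omega_t\le\frac94D\,\omega_T\sqrt{T\log N}.\tag{4}$$

In case 1, let $p^*$ be the point mass on the approximant of the optimal controller. In case 2, move mass $\epsilon/\xi$ from it to the approximant of the strictly feasible controller. In both cases $z^*_t=\sum_ip^*(i)z_t^i$ satisfies $g_t(z_t^*)\le1/T$. It follows that $g_t(\hat z_t)\le2D$, so the cap in the queue update is inactive.

By convexity and (4),
$$\sum_t\big[c_t(\hat z_t)-c_t(z_t^*)\big]+\sum_t\omega_tg_t(\hat z_t)\le\frac94D\,\omega_T\sqrt{T\log N}+\omega_T\le\Gamma\omega_{T+1}.$$
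Since $e^y-1\le2y$ on $[0,1]$, we have $\omega_tg_t(\hat z_t)\ge2\Gamma(\omega_{t+1}-\omega_t)$. Therefore
$$\sum_t\big[c_t(\hat z_t)-c_t(z_t^*)\big]+\Gamma\omega_{T+1}\le2\Gamma.\tag{5}$$
As $\omega_{T+1}\ge1$, the sum in (5) is at most $\Gamma$. Replacing $\hat z_t$ by $z_t$ costs at most $E$. Replacing $z_t^*$ by the optimal trajectory costs at most $1$, plus $DT\epsilon/\xi$ in case 2. This proves both regret bounds.

**Cumulative violation of $d_t$.** The sum in (5) is at least $-DT$, so $\omega_{T+1}\le2+T$. Hence
$$\sum_t\big(d_t(z_t)+\epsilon\big)^+\le Q_{T+1}+E\le\bar V.$$
This gives $\mathcal V_d^{hard}(T)\le\bar V$ and $\mathcal V_d^{soft}(T)\le\bar V-\epsilon T$. ∎

## C Proof of the Lower Bound

### C.1 Proof of Theorem 2

Since $W>W^*$, an unstable $W$-lasso exists. Apply Theorem 6 with independent uniform signs, and put $J=\lfloor(T-t_0)/q\rfloor$. By (a), the pair $(h_j,x_{t_j})$ is independent of $\beta_j$. So $\mathbb E[\beta_jh_j(x_{t_j})]=0$.

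**Regret.** Let $c_{t_j}=-\beta_jh_j(x)$ for $1\le j\le J$, and let the other costs be zero. The learner's expected cost is zero. By (b), the cost of $\theta_\beta$ is at most $-rJ$.

For strongly convex costs, add $\|z-\bar z_t\|^2$ to each $c_t$, where $\bar z_t=(\bar x_t,\pi(\bar x_t,\theta_0))$. The learner's cost does not decrease. By (c), the cost of $\theta_\beta$ increases by at most $C'r^2T$, with $C'$ independent of $r$. Fix $r\le1/(2C'q)$. The expected regret is then at least $rT/(2q)-O(1)$.

**Soft violation.** Let $d_{t_j}=r/2-\beta_jh_j(x)$ for $1\le j\le J$, and let $d_t=-r/(4q)$ at other times. By (b), $\theta_\beta$ satisfies every constraint with margin $r/(4q)$. The learner's expected soft violation is at least
$$\frac{rJ}{2}-\frac{rT}{4q}=\frac{rT}{4q}-O(1).$$

In each case, some fixed sign sequence attains at least the average. Take $c=r/(8q)$. ∎

### C.2 Proof of Theorem 6

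**An expanding cone.** Let $v$ be a unit direction in which the lasso is unstable. Define
$$G(x,\sigma)=\big(f(x,\theta_0+\sigma v),\,\sigma\big),\qquad J_t=DG(\bar x_t,0).$$
Then $(s_{t+1},1)=J_t(s_t,1)$. Suppose that the lasso has period $q$ from time $t_0$ on, and let $P=J_{t_0+q-1}\cdots J_{t_0}$.

Write $y=y^u+y^c$, where $y^u$ lies in the generalized eigenspaces of $P$ for eigenvalues of modulus greater than one, and $y^c$ lies in the others. Powers of $P$ expand all vectors of the first subspace exponentially. They grow at most polynomially on the second. Instability therefore implies $(s_{t_0},1)^u\ne0$.

Let $\mathcal C=\{y:\|y^c\|\le\|y^u\|\}$. Increase $t_0$ by whole periods until $(s_{t_0},1)$ is in the interior of $\mathcal C$. Replace $q$ by a large multiple, and $P$ by the corresponding power, so that every nonzero $y\in\mathcal C$ satisfies
$$\|(Py)^u\|>16\|y^u\|,\qquad\|(Py)^c\|<\tfrac12\|(Py)^u\|.\tag{6}$$
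By compactness, (6) also holds for every matrix close enough to $P$.

**Choice of scale.** Let $L\ge1$ bound $\|DG\|$ on small balls of regular points around the finitely many points $(\bar x_t,0)$. Put $C_1=2+2L^q$ and
$$y_t(\sigma)=\big(x_t^{\theta_0+\sigma v}-\bar x_t,\ \sigma\big).$$
Disturbances cancel in differences. So, if $y_t(\sigma)$ and $y_t(\sigma')$ have norm at most $C_1r$ and $r$ is small, then
$$y_{t+1}(\sigma)-y_{t+1}(\sigma')=\tilde J_t\big(y_t(\sigma)-y_t(\sigma')\big),\tag{7}$$
where $\tilde J_t$ is an average of $DG$ over a segment. We have $\|\tilde J_t\|\le L$, and $\tilde J_t\to J_t$ uniformly as $r\to0$.

Let $\bar w_0=\bar x_1$ and $\bar w_t=\bar x_{t+1}-f(\bar x_t,\theta_0)$. Take $r$ small enough that:

- every product of the matrices $\tilde J_t$ over one period $[t_j,t_{j+1})$ satisfies (6);
- $\max_t\|\bar w_t\|+LC_1r\le W$;
- $\theta_0+\sigma v\in\Theta$ for $0\le\sigma\le2r$.

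**The invariant.** We construct nested compact intervals $I_j\subset[0,2r]$ and points $\sigma_j\in I_j$ such that:

- (i) $y_{t_j}(\sigma)-y_{t_j}(\sigma')\in\mathcal C$ for all $\sigma,\sigma'\in I_j$;
- (ii) $\max_{\sigma\in I_j}\|(y_{t_j}(\sigma)-y_{t_j}(\sigma_j))^u\|=r$;
- (iii) $\|y_{t_j}(\sigma)\|\le C_1r$ for all $\sigma\in I_j$.

Properties (i) and (ii) imply $\|y_{t_j}(\sigma)-y_{t_j}(\sigma_j)\|\le2r$ on $I_j$.

To start, use $w_t=\bar w_t$ for $t<t_0$. The curve $y_{t_0}$ is $C^1$ near zero, with $y_{t_0}(0)=0$. Its derivative at zero is $(s_{t_0},1)$, which is interior to $\mathcal C$. So all its chords near zero lie in $\mathcal C$. Let $\sigma_0=0$, and let $I_0$ run from zero to the first $\sigma>0$ with $\|y_{t_0}(\sigma)^u\|=r$. For small $r$, this point exists and (i)–(iii) hold. Since $\sigma$ is a coordinate of $y_{t_0}(\sigma)$, we also have $I_0\subset[0,2r]$.

**Recentering.** Given $(I_j,\sigma_j)$, use the disturbances
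$$w_t=\bar x_{t+1}-f\big(x_t^{\theta_0+\sigma_jv},\,\theta_0+\sigma_jv\big),\qquad t_j\le t<t_{j+1}.$$
Then $y_t(\sigma_j)=(0,\sigma_j)$ for $t_j<t\le t_{j+1}$. Induction on $t$, using (iii) and (7), gives
$$\|y_t(\sigma)\|\le2r+2rL^{t-t_j}\le C_1r,\qquad\sigma\in I_j,\quad t_j<t\le t_{j+1}.\tag{8}$$
In particular $\|w_t-\bar w_t\|\le LC_1r$, so these disturbances have level $W$.

**Splitting.** By (6) and (7), all chords of $y_{t_{j+1}}$ over $I_j$ lie in $\mathcal C$. Let $\sigma^-=\sigma_j$, and let $\sigma^+$ attain the maximum in (ii). The chord $\Delta=y_{t_{j+1}}(\sigma^+)-y_{t_{j+1}}(\sigma^-)$ satisfies
$$\|\Delta^u\|\ge16r,\qquad\|\Delta\|\ge\tfrac12\|\Delta^u\|\ge8r.$$
Its last coordinate is at most $2r$ in absolute value. The corresponding states $x^+$ and $x^-$ at time $t_{j+1}$ are therefore at least $6r$ apart. Define
$$h_{j+1}(x)=\Big\langle\frac{x^+-x^-}{\|x^+-x^-\|},\ x-\frac{x^++x^-}2\Big\rangle.$$

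Let $I^\pm$ start at $\sigma^\pm$ and extend toward $\sigma^\mp$ until $\|(y_{t_{j+1}}(\sigma)-y_{t_{j+1}}(\sigma^\pm))^u\|$ first equals $r$. This happens by continuity. The states belonging to $I^\pm$ are within $2r$ of $x^\pm$, so they satisfy $\pm h_{j+1}\ge3r-2r=r$.

Choose $(I_{j+1},\sigma_{j+1})=(I^\pm,\sigma^\pm)$ according to the sign $\beta_{j+1}$. Properties (i) and (ii) hold by construction, and (iii) follows from (8). The sign $\beta_{j+1}$ was not used before this choice, which proves (a).

Finally, take $\sigma\in\bigcap_jI_j$ and $\theta_\beta=\theta_0+\sigma v$. This gives (b). Statement (c) follows from (8) for $t>t_0$, and from local Lipschitz continuity for $t\le t_0$. ∎

## D Proofs for Clipped Linear Controllers

### D.1 Proof of Theorem 3

The regular points are those where no coordinate of $Kx$ equals $\pm1$. At such a point, let the binary diagonal matrix $\Lambda$ mark the unsaturated coordinates. In a direction $V\in\mathbb R^{m\times n}$, the recursion (1) reads
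$$s_{t+1}=(A-B\Lambda_tK)s_t-B\Lambda_tV\bar x_t.\tag{9}$$

**The condition holds.** A lasso is bounded, so Lemma 2 and (9) show that $s_t$ grows at most polynomially. Hence $W^*=\infty$.

For the size of the net, note that $\mathrm{sat}(y)-\mathrm{sat}(y')=\Lambda(y-y')$ for a diagonal $\Lambda$ with entries in $[0,1]$. So $\Delta_t=x_t^K-x_t^{K'}$ satisfies
$$\Delta_{t+1}=(A-B\Lambda_tK)\Delta_t-B\Lambda_t(K-K')x_t^{K'}.$$
Products of these matrices are convex combinations of products from $\mathcal M_K$. For stable $A$ the states are bounded, and Lemma 2 gives $\|\Delta_t\|\le Ct^n\|K-K'\|$. A net in dimension $mn$ then has $\log N=O(mn^2\log T)$.

**The condition fails.** By Lemma 1, some $K\in\Theta$ has a product
$$P=(A-B\Lambda_qK)\cdots(A-B\Lambda_1K)\quad\text{with}\quad\rho(P)>1.$$
This inequality is stable under perturbation of $K$. So we may take $K\in\operatorname{int}\Theta$ with rank $m$.

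The span of the vectors $A^jBu$, over $j\ge0$ and $u\in\mathbb R^m$, is invariant under $P$. On the quotient by this subspace, $P$ acts as $A^q$, which is stable there because $(A,B)$ is stabilizable. Hence some vector $A^jBu$ grows exponentially under $P$. Scale it so that $\|u\|_\infty<1$.

We build a lasso and evaluate (9) with $V=K$. Since $K$ is onto, the commands $-K\bar x_t$ can be prescribed freely.

1. Start with the command $u$. This gives $s_2=Bu$.
2. Continue with $j$ commands whose coordinates all equal $2$. This gives $s_{j+2}=A^jBu$.
3. Cycle through the commands $2(I-\Lambda_i)\mathbf 1$ for $i=1,\dots,q$, using one fixed state for each. The $i$th command has pattern $\Lambda_i$, and its forcing term in (9) vanishes.

Each cycle multiplies the sensitivity by $P$. The sequence has finitely many distinct points, so it is an unstable $W$-lasso for large $W$. Thus $W^*<\infty$, and Theorem 2 applies. ∎

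### D.2 Proof of Theorem 4

Blondel and Tsitsiklis [8] prove that it is undecidable whether $\hat\rho(\{M_1,\dots,M_\mu\})\le1$ for given $k\times k$ matrices with nonnegative rational entries. We reduce from this problem.

**Construction.** For rational $\varepsilon\in(0,1)$, define
$$\varphi_i(\tau)=(10i+\varepsilon)\,\mathrm{sat}\Big(\frac{\tau}{10i+\varepsilon}\Big)-(10i-\varepsilon)\,\mathrm{sat}\Big(\frac{\tau}{10i-\varepsilon}\Big).$$
This function has slope one in the window $\big||\tau|-10i\big|<\varepsilon$ and slope zero outside it. It satisfies $|\varphi_i(\tau)|\le2\varepsilon\min\{1,|\tau|\}$.

For a state $x=(y,g)\in\mathbb R^k\times\mathbb R$, put
$$f(x,\theta)=\Big(\sum_{i=1}^\mu M_i\,\varphi_i\big(\theta(y+80\mu g\mathbf 1)\big),\ 0\Big),$$
where $\varphi_i$ acts coordinatewise. This has the form $B\,\mathrm{sat}(-\theta Kx)$ with rational $B$ and $K$. We can compute an $\varepsilon$ small enough that $\|f(x,\theta)\|\le\min\{1/4,\|x\|/2\}$ for $\theta\in\Theta$. Assumptions 1 and 2 hold. The $g$-component of the sensitivity is zero, so we write $s_t$ for its $y$-component.

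**Case $\hat\rho\le1$.** On a $2$-path we have $\|y\|<9/4$. The coordinates of $\theta(y+80\mu g\mathbf 1)$ then differ by less than $5$, while windows with different indices are at least $8$ apart. So at most one index $i$ is active at each time.

The matrix multiplying $s_t$ is therefore $\theta M_i\Lambda$ for some binary diagonal $\Lambda$. It lies entrywise between $0$ and $M_i$. The forcing is bounded, so Lemma 2 shows that $s_t$ grows at most polynomially. Hence $W^*\ge2$, and Theorem 1 gives sublinear regret at $W=1$.

**Case $\hat\rho>1$.** By Lemma 1, there are $\theta_0\in(1/2,1)$ and indices $i_1,\dots,i_q$ with $\rho(\theta_0^qM_{i_q}\cdots M_{i_1})>1$. Extend the indices periodically and let $\bar x_t=(0,\ i_t/(8\mu\theta_0))$. These points are regular and have norm at most $1/4$. They require disturbances of norm at most $1/2$. With $v=1$,
$$s_{t+1}=M_{i_t}\Big(\theta_0s_t+\frac{10i_t}{\theta_0}\mathbf 1\Big).$$
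By nonnegativity, $s_{t+1}\ge\theta_0^tM_{i_t}\cdots M_{i_1}\mathbf 1$ entrywise, and the right side grows exponentially. Hence $W^*\le1/2$, and Theorem 2 gives linear regret at $W=1$.

An algorithm that decides whether sublinear regret is achievable would therefore decide whether $\hat\rho\le1$. ∎
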